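# Scale Fragility in High-Order Consensus: A Short Proof by Reciprocal Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider networks of $n^{\text{th}}$ order integrators under the standard consensus algorithm, with relative state feedback and fixed positive gains. Tegling, Bamieh and Sandberg proved that, for $n\ge3$, this algorithm cannot achieve consensus throughout a family of weighted directed graphs in which the real part of the second Laplacian eigenvalue tends to zero. Their proof combines a Jordan decomposition with the Routh–Hurwitz criteria for complex polynomials. We give a short proof that needs neither. It compares three coefficients of one polynomial and makes two elementary estimates on the reciprocals of its roots. The outcome is an explicit, though not optimal, lower bound on that real part in terms of the gains alone. No bounds on nodal degrees, edge weights or imaginary parts of eigenvalues are required. The same method recovers the known scale fragility for $n=2$, which arises when an eigenvalue approaches the origin at an angle bounded away from zero.

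## 1. Introduction

Distributed consensus is a basic model for coordination in networked systems, see Fax and Murray (2004) and Olfati-Saber and Murray (2004). In its high-order form, studied by Ren et al. (2007) and Yu et al. (2011), each agent is a chain of $n$ integrators. The agent feeds back the differences between its own states and those of its neighbors. If agents are added while the gains stay the same, one must ask whether the larger network still converges.

For $n\ge3$ the answer is often negative. A loss of stability in large vehicle formations was observed by Barooah and Hespanha (2005) and Yadlapalli et al. (2006), and for circular formations by Herman et al. (2015). The general result is due to Tegling et al. (2022, Theorem 3.1), who extended their earlier work (Tegling et al., 2019) to all directed graphs. It states that fixed gains fail in every graph family where the Laplacian eigenvalue $\lambda_2$ satisfies $\mathrm{Re}\{\lambda_2\}\to0$. They call this a *scale fragility*.

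To our knowledge, theirs is the only published proof at this level of generality. It block-diagonalizes the closed loop using the Jordan form of the Laplacian and invokes a spectral characterization of consensus. It then applies the Routh–Hurwitz criteria for polynomials with complex coefficients, expanding a $4\times4$ determinant. The last step rests on a general stability theorem, and it does not readily show why the real part of $\lambda_2$ is the quantity that matters.

This paper proves the same theorem directly from the relations between roots and coefficients. The idea is to study the *reciprocals* of the closed-loop poles that belong to a Laplacian eigenvalue $\lambda$. For $n\ge3$, their sum and the sum of their squares do not depend on $\lambda$. If the poles are stable, these two sums confine the reciprocals to a fixed disk. The total damping of the poles is then bounded away from zero. But that total is a fixed multiple of $\mathrm{Re}\{\lambda\}$.

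We remark that the familiar low-gain root locus argument does not suffice here. It compares the poles with the $n^{\text{th}}$ roots of a multiple of $\lambda$, and so treats the case $|\lambda|\to0$. The theorem assumes only that the real part tends to zero, and the imaginary part may even diverge (Section 3.2). Our argument covers all cases at once.

Two ingredients are borrowed. The reduction to one polynomial per Laplacian eigenvalue is standard, see Fax and Murray (2004) and Yu et al. (2011). The idea of bounding reciprocal roots in a half plane by the lowest coefficients appears in Szász (1943), and our estimate (6) is a rotated special case of Knese (2017, Lemma 2.1). Both ingredients are proved below. Our contribution is to observe that this bound is independent of $\lambda$, and that the theorem then follows in one line from the sum of the poles.

Section 2 sets up the model and Section 3 proves the high-order result. Section 4 adapts the argument to second-order consensus. Section 5 compares the proof and its constant with the Routh–Hurwitz approach.

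## 2. Problem setup

We use the model of Tegling et al. (2022).

### 2.1. Network model and definitions

Let $\mathcal G_N$ be a directed graph on $N\ge2$ nodes with edge weights $w_{ij}\ge0$, where $w_{ij}=0$ if there is no edge $(i,j)$. Its Laplacian $L$ has the entries
$$[L]_{ij}=-w_{ij}\quad(j\ne i),\qquad [L]_{ii}=\sum_{j\ne i}w_{ij}.$$
Thus $L\mathbf 1=0$, where $\mathbf 1$ is the vector of ones. We list the eigenvalues of $L$ with multiplicity, taking $\lambda_1=0$ and ordering the others so that $\mathrm{Re}\{\lambda_2\}\le\dots\le\mathrm{Re}\{\lambda_N\}$. The graph need not have a spanning tree, and $L$ need not be diagonalizable. A *family* $\{\mathcal G_N\}$ is any sequence of such graphs with $N\to\infty$. The imaginary unit is written $\mathbf j$.

### 2.2. $n^{\text{th}}$ order consensus

Agent $i$ has the state $x_i(t)\in\mathbb R$ and the dynamics $x_i^{(n)}=u_i$, where superscripts denote time derivatives. It applies the control
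$$u_i=-\sum_{k=0}^{n-1}a_k\sum_{j\neq i}w_{ij}\big(x_i^{(k)}-x_j^{(k)}\big),\tag{1}$$
with gains $a_k>0$. With $x=[x_1,\dots,x_N]^T$, the closed loop is
$$x^{(n)}=-L\sum_{k=0}^{n-1}a_kx^{(k)}.\tag{2}$$

### 2.3. Conditions for consensus and scalable stability

The network *achieves consensus* if, from every initial state, $x_i^{(k)}-x_j^{(k)}\to0$ for all $i,j$ and all $k=0,\dots,n-1$.

**Definition 2.1** (Scalable stability). The control (1) is *scalably stable* in $\{\mathcal G_N\}$ if the network achieves consensus over every member of the family.

We need only a necessary condition for consensus, which one exponential solution provides.

**Lemma 2.1.** *If the network achieves consensus, then for each $\lambda\in\{\lambda_2,\dots,\lambda_N\}$ all roots of*
$$p_\lambda(s)=s^n+\lambda\big(a_{n-1}s^{n-1}+\dots+a_1s+a_0\big)\tag{3}$$
*have negative real parts.*

*Proof.* Let $y=[x_2-x_1,\dots,x_N-x_1]^T$. Since $L\mathbf 1=0$, in the coordinates $(x_1,y)$ the Laplacian takes the form $\begin{bmatrix}0&*\\0&\tilde L\end{bmatrix}$. Hence $\tilde L$ has the eigenvalues $\lambda_2,\dots,\lambda_N$, and (2) gives
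$$y^{(n)}=-\tilde L\sum_{k=0}^{n-1}a_ky^{(k)}.$$
The initial state of this equation is arbitrary. By consensus, every real solution, and so every complex solution, tends to zero. If $\tilde Lv=\lambda v$ with $v\ne0$ and $p_\lambda(s)=0$, then $y(t)=e^{st}v$ is a solution. Therefore $\mathrm{Re}\{s\}<0$. ∎

### 2.4. Underlying assumption: modularity

The controller is designed once and is not adjusted as the network grows.

**Assumption A1** (Fixed gains). The same gains $a_0,\dots,a_{n-1}$ are used for all graphs in $\{\mathcal G_N\}$.

## 3. Scale fragility in high-order consensus

We now show that, for $n\ge3$, consensus keeps $\lambda_2$ at a fixed distance from the imaginary axis.

### 3.1. Main result

The last sentence of the following theorem is Theorem 3.1 of Tegling et al. (2022).

**Theorem 3.1.** *Let $n\ge3$. If the control (1) achieves consensus over $\mathcal G_N$, then*
$$\mathrm{Re}\{\lambda_2(\mathcal G_N)\}\ \ge\ \delta:=\frac{a_0a_1}{a_{n-1}\,(a_1^2+2a_0a_2)}.\tag{4}$$
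*Under Assumption A1, the control is therefore not scalably stable in any family with $\mathrm{Re}\{\lambda_2(\mathcal G_N)\}\to0$.*

*Proof.* Put $\lambda=\lambda_2$. By Lemma 2.1, the roots of $p_\lambda$ can be written $-1/z_1,\dots,-1/z_n$ with $\mathrm{Re}\{z_m\}>0$. In particular $p_\lambda(0)=a_0\lambda\ne0$, and
$$p_\lambda(s)=\prod_{m=1}^n\Big(s+\frac1{z_m}\Big)=a_0\lambda\prod_{m=1}^n(1+z_ms).$$
Compare with (3) the coefficients of $s$ and $s^2$ in the second product, and that of $s^{n-1}$ in the first. Since $n\ge3$, this gives
$$\sum_m z_m=\frac{a_1}{a_0},\qquad\sum_{m<r}z_mz_r=\frac{a_2}{a_0},\qquad\sum_m\frac1{z_m}=a_{n-1}\lambda.\tag{5}$$

The first two identities yield $\sum_m z_m^2=a_1^2/a_0^2-2a_2/a_0$. The numbers $\mathrm{Re}\{z_m\}$ are positive with sum $a_1/a_0$, so their squares sum to at most $a_1^2/a_0^2$. Using $|z|^2=2(\mathrm{Re}\{z\})^2-\mathrm{Re}\{z^2\}$, we get
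$$\sum_m|z_m|^2\le\frac{2a_1^2}{a_0^2}-\Big(\frac{a_1^2}{a_0^2}-\frac{2a_2}{a_0}\Big)=\frac{a_1^2+2a_0a_2}{a_0^2}=:R^2.\tag{6}$$
So $|z_m|\le R$ for every $m$, and the real part of the third identity in (5) gives
$$a_{n-1}\mathrm{Re}\{\lambda\}=\sum_m\frac{\mathrm{Re}\{z_m\}}{|z_m|^2}\ \ge\ \frac1{R^2}\sum_m\mathrm{Re}\{z_m\}=\frac{a_1}{a_0R^2}.\tag{7}$$
This is (4). Under Assumption A1, $\delta>0$ does not depend on $N$. If $\mathrm{Re}\{\lambda_2(\mathcal G_N)\}\to0$, consensus thus fails for all sufficiently large $N$. ∎

**Remark 1.** The steps (5)–(7) need only $\lambda\ne0$ and $\mathrm{Re}\{z_m\}\ge0$. So if $0<\mathrm{Re}\{\lambda_2\}<\delta$, then $p_{\lambda_2}$ has a root with strictly positive real part. The disagreement between agents then grows exponentially from some initial states.

#### 3.1.1. High-order leader-follower consensus

Suppose agent 1 is a leader, held at $x_1\equiv0$. The followers then obey (2) with $L$ replaced by the grounded Laplacian $\bar L$, which is $L$ without its first row and column. Consensus now means that the followers' states tend to zero from every initial state.

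**Corollary 3.2.** *Let $n\ge3$, let $\mathcal G_N$ be undirected, and let $d_1=\sum_{j\ne1}w_{1j}$ be the degree of the leader. Leader-follower consensus then requires $N\le1+d_1/\delta$.*

*Proof.* Let $\bar\lambda_1$ be the smallest eigenvalue of the symmetric matrix $\bar L$. The exponential solution in Lemma 2.1, with $\bar L$ in place of $\tilde L$, shows that all roots of $p_{\bar\lambda_1}$ have negative real parts. Hence $\bar\lambda_1\ge\delta$ by (5)–(7). The Rayleigh quotient of the vector of ones gives
$$\bar\lambda_1\le\frac{\mathbf 1^T\bar L\mathbf 1}{N-1}=\frac{d_1}{N-1},$$
and the claim follows. ∎

With fixed gains and bounded degrees, this recovers Theorem 3.3 of Tegling et al. (2022). The choice of test vector is theirs.

### 3.2. Affected classes of graphs: an example

Tegling et al. (2022, Section 3.2) survey many families to which Theorem 3.1 applies. We consider one that shows the reach of its hypothesis. The directed ring with uniform weight $w$ has the Laplacian eigenvalues $w(1-e^{2\pi\mathbf jm/N})$, $m=0,\dots,N-1$. Thus
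$$\mathrm{Re}\{\lambda_2\}=w\Big(1-\cos\frac{2\pi}N\Big)\le\frac{2\pi^2w}{N^2},\qquad|\mathrm{Im}\{\lambda_2\}|=w\sin\frac{2\pi}N.$$
For $n\ge3$, consensus therefore requires $N\le\pi\sqrt{2w/\delta}$.

Now let the weight grow as $w=N^{3/2}$. Then $\mathrm{Re}\{\lambda_2\}\to0$ while $|\lambda_2|\to\infty$. An expansion around $\lambda=0$ says nothing about this family, but Theorem 3.1 shows that no fixed gains are scalably stable in it.

## 4. Scale fragility in second-order consensus

For $n=2$, the coefficient of $s^2$ in (3) is $1$ rather than $a_2\lambda$. The radius $R$ then depends on $\lambda$, and the same reasoning leads to a condition on the angle of the eigenvalue. The inequality below is known (Yu et al., 2010), and the consequence for graph families is that of Tegling et al. (2022, Theorem 4.1).

**Theorem 4.1.** *Let $n=2$. If the control (1) achieves consensus, then each $\lambda\in\{\lambda_2,\dots,\lambda_N\}$ satisfies*
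$$\mathrm{Re}\{\lambda\}>\frac{a_0}{a_1^2}\,\sin^2(\arg\lambda).\tag{8}$$
*Under Assumption A1, the control is therefore not scalably stable in a family where each $\mathcal G_N$ has a nonzero Laplacian eigenvalue $\mu_N$ with $\mathrm{Re}\{\mu_N\}\to0$ and $\arg\mu_N>\psi$, for a fixed $\psi\in(0,\pi/2)$.*

*Proof.* Define $z_1,z_2$ as in the proof of Theorem 3.1. Comparing coefficients now gives
$$z_1+z_2=\frac{a_1}{a_0},\qquad z_1z_2=\frac1{a_0\lambda},\qquad\frac1{z_1}+\frac1{z_2}=a_1\lambda.$$
By the first identity, $z_1=\alpha_1+\mathbf j\beta$ and $z_2=\alpha_2-\mathbf j\beta$ with $\beta$ real and $0<\alpha_m<a_1/a_0$. By the second, $\beta^2<\alpha_1\alpha_2+\beta^2=\mathrm{Re}\{1/\lambda\}/a_0$. Hence
$$|z_m|^2<R^2:=\frac{a_1^2}{a_0^2}+\frac{\mathrm{Re}\{1/\lambda\}}{a_0}.$$
The step (7), now with strict inequality, gives $a_1\mathrm{Re}\{\lambda\}>a_1/(a_0R^2)$. That is,
$$1<a_0R^2\,\mathrm{Re}\{\lambda\}=\frac{a_1^2}{a_0}\mathrm{Re}\{\lambda\}+\cos^2(\arg\lambda),$$
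which is (8).

If the given family achieved consensus throughout, (8) would place $\arg\mu_N$ in $(\psi,\pi/2)$ and give $\mathrm{Re}\{\mu_N\}>(a_0/a_1^2)\sin^2\psi$ for all $N$. This contradicts $\mathrm{Re}\{\mu_N\}\to0$. ∎

## 5. Discussion

Beyond elementary linear algebra, the proof of Theorem 3.1 uses only the factorization of a polynomial into linear factors. We close with what it explains and what it gives up.

### 5.1. The role of the model order

Relative feedback multiplies every gain by the same eigenvalue $\lambda$. When $n\ge3$, the three lowest coefficients of $p_\lambda$ all carry this factor, so their ratios are independent of the graph. Stable poles then cannot approach the origin, by (6). Their real parts cannot all approach zero either, by (7). Since the poles sum to $-a_{n-1}\lambda$, it is the real part of $\lambda$ that must stay away from zero. For $n=2$ only two coefficients carry the factor $\lambda$, and the restriction weakens to (8), which every positive real $\lambda$ satisfies.

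### 5.2. Sharpness of the threshold

The constant $\delta$ is not the best possible. For $n=3$, the Routh–Hurwitz inequality of Tegling et al. (2022, Eq. (9)) implies
$$\mathrm{Re}\{\lambda_2\}>\delta_{\mathrm{RH}}:=\min\Big\{\frac{a_0}{a_1a_2},\ \frac{a_1}{a_2^2}\Big\}.$$
In this case $1/\delta=a_1a_2/a_0+2a_2^2/a_1$, so $\delta_{\mathrm{RH}}/3\le\delta<\delta_{\mathrm{RH}}$. The loss of a constant factor has no effect on the scale fragility, which needs only a positive threshold independent of the graph. To determine the exact size at which a given network becomes unstable, the full Routh–Hurwitz criteria remain the appropriate tool.
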